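# A One-Potential Regret Analysis for Adversarial Bandits with Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits adversarial bandits in which an attacker with budget $\Phi$ sees the selected arm and then alters its reward. Yang, Hajiesmaili, Talebi, Lui and Wong showed that their algorithm `ExpRb` has regret $O(\sqrt{KT\log K}+K\Phi\log T)$ with $K$ arms and $T$ rounds. We give a short, self-contained proof of this theorem for the same algorithm, with explicit constants. The idea is to put the attacker's unspent budget into the potential function. The corruption and the learner's compensation are then settled within each round, and the theorem follows by summing one inequality.

## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly selects an arm and sees only that arm's reward. Even when the rewards are arbitrary, the `Exp3` algorithm of Auer *et al.* [2] has regret $O(\sqrt{KT\log K})$. This guarantee assumes honest feedback. Manipulated feedback was first studied for stochastic rewards, from the side of the attacker [8] and of the learner [11, 7]. Yang *et al.* [12] took up the non-stochastic case and proposed `ExpRb`, a robust variant of `Exp3`. Their main result [12, Theorem 3] is its regret bound, and our purpose is to prove that bound more simply. Table 1 lists the closest results.

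Table 1: Analyses of non-stochastic bandits with targeted corruptions. The linear-bandit results [10, 5] hold with high probability and are specialized here to $K$ arms.

| Reference | Algorithm | Regret | Treatment of corruption |
| --- | --- | --- | --- |
| Yang *et al.* [12] | `ExpRb` | $O(\sqrt{KT\log K}+K\Phi\log T)$ | Sums over per-arm subsequences |
| Liu *et al.* [10] | Continuous exponential weights | $\widetilde O(\sqrt{K^3T}+K\Phi)$ | Matrix-valued bonus |
| Di and Gu [5] | CRW-FTRL | $\widetilde O(\sqrt{KT}+K\Phi)$ | Monotone radii from a barrier problem |
| **This work** | `ExpRb` | $15\sqrt{KT\log K}+2K\Phi\log T$ | A one-round inequality |

### 1.1 The Corruption Model

The attacker is *targeted*: it acts after the learner has committed to an arm. This is a problem for importance-weighted estimates. If an arm is drawn with probability $p$, one unit of corruption moves its estimate by $1/p$, so the attacker gains by saving its budget until the best arm is rarely played. `ExpRb` responds by adding a compensation to the observed reward when the probability of the selected arm falls. An analysis must show that the compensation covers the damage and is not itself too expensive.

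### 1.2 Summary of Contributions

The proof in [12] compares total compensation with total damage at the end of the game. For each arm, it extracts the rounds in which the selection probability reaches a new low. It then bounds one sum over these rounds by an integral, splits another into a telescoping part and a residual, and matches both parts against the corruptions. The residual arises because the compensation is capped and can fall behind.

We instead track *the unspent budget, multiplied by the current price of corrupting the best arm*. A sign observation, Eq. (5), bounds the change in this quantity in one line, whether or not the cap is active. The subsequences, the integral and the residual sums are no longer needed. The proof uses no external result. In §A we compare it with earlier work and say which ingredients are inherited.

## 2 Preliminaries and Problem Statement

There are $K\ge2$ arms and $T$ rounds. The rewards $x_i(t)\in[0,1]$ are fixed before play begins. In round $t$, the learner draws an arm $I_t$. The attacker sees $I_t$ and chooses a corruption $a(t)$, and the learner receives

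$$\tilde x_{I_t}(t)=x_{I_t}(t)-a(t)\in[0,1].$$

In particular, $|a(t)|\le1$. A *$\Phi$-attacker* may be randomized and may use the entire history, subject to $\sum_{t=1}^T|a(t)|\le\Phi$. As in [12], the regret of an algorithm $\mathcal A$ is

$$\mathrm{REGRET}(T,\mathcal A)=\max_{j\in[K]}\sum_{t=1}^Tx_j(t)-\mathbb E\left[\sum_{t=1}^T\tilde x_{I_t}(t)\right].\tag{1}$$

It never exceeds $T$. All logarithms are natural.

## 3 The `ExpRb` Algorithm

We restate the algorithm of [12]. It has an exploration parameter $\eta\in(0,1]$ and a robustness parameter $\gamma\ge0$. Write $\lambda=\eta/K$ and $W(t)=\sum_iw_i(t)$.

---

**Algorithm 1** `ExpRb` [12]

Start with $w_i(0)=q_i(0)=1$ for all $i$. In each round $t=1,\dots,T$:

1. Draw $I_t$ from the distribution $p_i(t)=(1-\eta)\,w_i(t-1)/W(t-1)+\lambda$, and observe $\tilde x_{I_t}(t)$.
2. Let $p=p_{I_t}(t)$ and $q=q_{I_t}(t-1)$. If $p\ge q$, set $\delta(t)=0$ and $q_{I_t}(t)=q$. Otherwise, set
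$$\delta(t)=\min\{\gamma(1-p/q),\,1\},\qquad q_{I_t}(t)=\max\{p,\,(1-1/\gamma)q\}.\tag{2}$$
3. Update
$$w_{I_t}(t)=w_{I_t}(t-1)\exp\left(\lambda\,\frac{\tilde x_{I_t}(t)+\delta(t)}{p}\right).\tag{3}$$
4. For $i\ne I_t$, leave $w_i$ and $q_i$ unchanged.

---

For $\gamma=0$, we read Step 2 as $\delta(t)=0$ and $q_i(t)=1$, which gives `Exp3`.

### 3.1 Two Properties of the Robust Estimator

Let $\gamma>0$, fix a round, and abbreviate $\delta=\delta(t)\in[0,1]$ and $q'=q_{I_t}(t)$. The first property is

$$q'=(1-\delta/\gamma)\,q.\tag{4}$$

This is trivial if $p\ge q$. Otherwise it follows by substituting the value of $\delta$ from Eq. (2).

The second property is

$$\frac{\delta-b}{q'}\le\frac{\delta-b}{p}\qquad\text{for every }b\in[0,1].\tag{5}$$

Indeed, if $p>q'$, then Eq. (2) was not applied, so $\delta=0\le b$. If $p<q'$, then Eq. (2) was applied and gave $q'=(1-1/\gamma)q$, so $\delta=1\ge b$.

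Thus $q'$ may lie on either side of $p$, but the error from replacing one by the other always has the favorable sign.

## 4 Regret Analysis

### 4.1 Summary of the Results

The following theorem contains Theorem 3 of [12].

**Theorem 1** *For every $\eta\in(0,1]$, every $\gamma\ge\Phi$ and every $\Phi$-attacker,*

$$\mathrm{REGRET}(T,\texttt{ExpRb})\le\frac{K\log K}{\eta}+\gamma K\log\frac K\eta+\gamma+14\eta T.\tag{6}$$

*In particular, for $\gamma=\Phi$ and $\eta=\min\{1,\sqrt{(K\log K)/T}\}$,*

$$\mathrm{REGRET}(T,\texttt{ExpRb})\le15\sqrt{KT\log K}+2K\Phi\log T.\tag{7}$$

By Eq. (6), any $\eta$ of the same order gives the same rate.

**Remark 4.1** *If the learner is credited with the uncorrupted reward $x_{I_t}(t)$ in Eq. (1), the regret changes by at most $\Phi$. The rate therefore holds for that notion of regret too.*

### 4.2 Regret Analysis of `ExpRb`: Proof of Theorem 1

Fix an arm $j$ attaining the maximum in Eq. (1). Let

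$$B(t)=\gamma-\sum_{s=1}^t|a(s)|\in[0,\gamma]$$

be the unspent part of a budget of size $\gamma$, and define the potential

$$V(t)=\frac1\lambda\log\frac{W(t)}{w_j(t)}\;+\;\gamma\sum_{i=1}^K\log\frac{q_i(t)}{\lambda}\;+\;\frac{B(t)}{q_j(t)}.$$

The first term is the usual potential of `Exp3`. The second is a fund from which the compensation is paid. The third values the unspent budget at $1/q_j(t)$ per unit.

Each $q_i$ starts at $1$ and only ever changes to a value at least $p_i(t)\ge\lambda$. Hence all three terms are nonnegative.

**Lemma 2** *If $\eta\le1/2$ and $\gamma\ge\Phi$, then in every round,*

$$V(t)-V(t-1)\le\tilde x_{I_t}(t)-\mathbb 1_{\{I_t=j\}}\frac{x_j(t)}{p_j(t)}+4\eta+\frac{10\lambda}{p_{I_t}(t)}.$$

The compensation is absent from the right-hand side, and the importance-weighted reward of arm $j$ is the *uncorrupted* one. We first deduce the theorem and then prove the lemma.

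*Proof of Theorem 1.* Since the regret is at most $T$, Eq. (6) is trivial for $\eta>1/2$. Let $\eta\le1/2$. Conditionally on the past, $\mathbb 1_{\{I_t=j\}}/p_j(t)$ has mean $1$ and $1/p_{I_t}(t)$ has mean $K$. Taking expectations in Lemma 2 gives

$$x_j(t)-\mathbb E[\tilde x_{I_t}(t)]\le\mathbb E[V(t-1)-V(t)]+14\eta.$$

Summing over $t$ and using $V(T)\ge0$, we bound the regret by $V(0)+14\eta T$. This is Eq. (6).

Eq. (7) is trivial if $T\le4K\log K$. Otherwise, $\eta T=\sqrt{KT\log K}>2K\log K>K$. Then $\log(K/\eta)\le\log T$ and $1\le K\log T$, so Eq. (7) follows from Eq. (6). $\square$

### 4.3 Proof of Lemma 2

We keep the notation $p,q,q',\delta$ of §3, and write $a=a(t)$, $B=B(t-1)$ and $y=\tilde x_{I_t}(t)+\delta\in[0,2]$. We bound the change in each term of $V$. If $\gamma=0$, then $a=\delta=0$ and only the first term is present.

**The weights.** Let $z=\lambda y/p\in[0,2]$. We have $e^z-1\le z+\frac54z^2$, because $(e^z-1-z)/z^2$ is increasing and $(e^2-3)/4<5/4$. Only the weight of arm $I_t$ changes, and its share of $W(t-1)$ is at most $p/(1-\eta)\le(1+2\eta)p$. Using $\log(1+u)\le u$, we get

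$$\frac1\lambda\log\frac{W(t)}{W(t-1)}\le(1+2\eta)\frac p\lambda(e^z-1)\le(1+2\eta)\left(y+\frac{5\lambda}p\right)\le y+4\eta+\frac{10\lambda}p.$$

By Eq. (3), the first term of $V$ therefore increases by at most

$$y-\mathbb 1_{\{I_t=j\}}\frac yp+4\eta+\frac{10\lambda}p.\tag{8}$$

**The fund.** By Eq. (4), the change in the second term is

$$\gamma\log(1-\delta/\gamma)\le-\delta.\tag{9}$$

**The unspent budget.** If $I_t\ne j$, the third term does not increase. If $I_t=j$, its change is

$$\frac{B-|a|}{q'}-\frac Bq\;=\;\frac{\delta B/\gamma-|a|}{q'}\;\le\;\frac{\delta-|a|}{q'}\;\le\;\frac{\delta-|a|}{p}\;\le\;\frac{\delta-a}p,\tag{10}$$

where the first three steps use Eq. (4), $B\le\gamma$ and Eq. (5), respectively.

Adding the three bounds proves the lemma, since $y-\delta=\tilde x_{I_t}(t)$ and $y-\delta+a=x_{I_t}(t)$. $\square$

**Remark 4.2** *The proof is unchanged if $|a(t)|$ is replaced throughout by $\mathbb 1_{\{I_t=j\}}\max\{a(t),0\}$. Hence Theorem 1, for the regret in Eq. (1), only needs the total downward corruption of one best arm to be at most $\Phi$. The other arms may be corrupted without limit, provided the rewards stay in $[0,1]$.*

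## 5 Concluding Remarks

The regret of `ExpRb` is at most the initial value of one nonnegative potential, plus $14\eta$ per round. The rule for the compensation enters the proof only through Eqs. (4) and (5) and the bounds $\delta(t)\in[0,1]$ and $q_i(t)\ge\lambda$. As in [12], the learner needs an upper bound on the budget. The impossibility result of [12] for attack-agnostic algorithms is a separate statement, which we have not revisited.

## A Related Work

### A.1 The Original Analysis of `ExpRb`

The closest work is [12], which contains the only earlier analysis of `ExpRb` that we know of. The algorithm and the regret rate are due to its authors. Eq. (4) is a rearrangement of their Eq. (11), and Eq. (9) is a one-round counterpart of their Lemma 4. Eq. (8), like their Lemma 6, is the classical calculation of [2].

Our contribution is the potential term $B(t)/q_j(t)$, together with the two-sided inequality (5). They replace the longest part of the original argument, the proof of its Lemma 5, by the single line (10).

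The new proof also avoids two slips in [12], neither of which affects the rate.

- The proof of their Lemma 6 uses $e^z\le1+z+z^2/2$, which fails for $z>0$.
- The telescoping sum in their Eq. (13) omits a boundary term $-\gamma$, so their Lemma 5 does not hold as stated. For example, take $K=2$, $T=1$ and $\gamma=\Phi=1$, and let the attacker erase a reward of $1$. The selected arm's estimate is $(0+\frac12)/\frac12=1$, whereas the lemma asserts that it is at least $2$. The missing term is the additive $\gamma$ in Eq. (6).

### A.2 Other Algorithms and Related Techniques

Offsetting importance-weighting errors by a term proportional to the largest inverse probability so far is an established technique in bandit model selection [1, 6] and high-probability analysis [9]. Liu *et al.* [10] and Di and Gu [5] develop it for corrupted adversarial linear bandits. Their results cover a more general problem, but they concern other algorithms and do not imply Theorem 1. They rely on a monotone quantity that dominates the estimator's sensitivity in every round. In `ExpRb`, the cap allows $1/q_j(t)<1/p_j(t)$, and Eq. (5) takes the place of such domination.

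Valuing a budget at a monotone price is familiar from online primal-dual algorithms [4], and Eq. (5) can be read as a complementary slackness condition. Finally, Bogunovic *et al.* [3] give an $\Omega(K\Phi)$ lower bound for targeted attacks when $K\Phi=O(T)$, even if the budget is known.
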